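# A Short Proof of the Convergence Criterion and Spectral Properties of the Block Multiplicative Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Zhang introduced the block multiplicative (BM) iteration and preconditioner for complex symmetric systems $(W+\mathrm iT)u=c$ with $W$ nonsingular. They proved convergence when $\rho(W^{-1}T)<1$, found the spectrum of the preconditioned matrix, and bounded the degree of its minimal polynomial. We obtain all three results from one substitution, which turns the BM step into a block Gauss–Seidel step. No block matrix inverse or product is computed, and symmetry is not needed. For the preconditioned variant (PBM) we give short proofs of their eigenvalue disc, when the spectrum of $W^{-1}T$ lies in a sector of the right half-plane and the parameter is $1$, and of their convergence interval and optimal parameter, when $W$ is symmetric positive definite and $T\neq0$ is symmetric positive semi-definite. Their PBM convergence criterion for spectra in a sector is false as stated, and we prove a corrected one.

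**AMS subject classifications:** 65F08, 65F10, 15A18

**Key words:** Complex symmetric systems, block multiplicative preconditioner, block Gauss–Seidel iteration, minimal polynomial, convergence.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$. Systems of the form

$$(W+\mathrm iT)u=c,\qquad u=x+\mathrm iy,\quad c=f+\mathrm ig, \tag{1.1}$$

with $W$ and $T$ symmetric, come from discretised Helmholtz equations and damped vibration problems, among other sources [1]. Separating real and imaginary parts gives

$$\mathscr Az\equiv\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}\equiv b. \tag{1.2}$$

Several methods for (1.2) rest on block triangular splittings. Salkuyeh *et al.* [7] studied a generalised SOR (GSOR) iteration, which is block Gauss–Seidel when its relaxation parameter is $1$. Hezari *et al.* [2] applied GSOR after multiplying (1.1) by $\omega-\mathrm i$, and optimised $\omega$. Wu and Li [9] treated another triangular splitting of the multiplied system. For general two-by-two block matrices, Southworth *et al.* [8] relate triangular preconditioning to a Schur complement problem, and also review the known bounds on minimal polynomials.

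The BM preconditioner of Liao and Zhang [4] is not block triangular. Their main result [4, Theorems 3.1 and 3.2] is proved by computing its inverse, multiplying out the iteration matrix, and then evaluating a product of $n+1$ block matrices. We know of no other published proof of that result. The recent analysis of a related preconditioner by Makhdomi and Salkuyeh [5] proves convergence by elimination in the eigenvalue equations, but for the minimal polynomial it again forms the preconditioned matrix and such a product.

The proof below replaces these calculations by a regrouping of the two equations that define a BM step. They turn out to be the block Gauss–Seidel equations in a shifted unknown, and the spectrum can then be read off. The bound on the minimal polynomial follows from a dimension count. The Gauss–Seidel recursion is classical [10], and so is the dimension count for a low-rank perturbation of the identity. Our contribution to the main theorem is the substitution that makes them sufficient.

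Section 2 recalls the BM method, and Section 3 contains the whole proof of the main theorem. Section 4 deals with the remaining theorems of Ref. [4], one of which has to be corrected. Counterexamples and sharpness examples are given in Section 5, and Section 6 concludes.

## 2. The BM Preconditioner and Iteration

Fix $\alpha>0$. The BM splitting is $\mathscr A=P_{\rm BM}-R_{\rm BM}$, where

$$P_{\rm BM}=\begin{pmatrix}W-\frac1\alpha T^2&-T\\ \frac1\alpha WT&W\end{pmatrix},\qquad R_{\rm BM}=\begin{pmatrix}-\frac1\alpha T^2&0\\ \frac1\alpha WT-T&0\end{pmatrix}.$$

Written row by row, the step $P_{\rm BM}z'=R_{\rm BM}z+b$ is as follows.

**Method 2.1** (The BM iteration [4]). From the current iterate $(x,y)$, obtain the next iterate $(x',y')$ by solving

$$\begin{aligned}
Wx'-\tfrac1\alpha T^2x'-Ty'&=-\tfrac1\alpha T^2x+f,\\
\tfrac1\alpha WTx'+Wy'&=\tfrac1\alpha WTx-Tx+g.
\end{aligned} \tag{2.1}$$

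When $P_{\rm BM}$ is nonsingular, the iteration matrix is

$$\Gamma=P_{\rm BM}^{-1}R_{\rm BM}=I-P_{\rm BM}^{-1}\mathscr A.$$

It is the map $(x,y)\mapsto(x',y')$ obtained with $f=g=0$.

We call the iteration *convergent* if it converges for every initial guess and every right-hand side. By the basic theorem on stationary iterations [6, Theorem 4.1], this holds if and only if the spectral radius satisfies $\rho(\Gamma)<1$. In that case $I-\Gamma$ is nonsingular, and the limit is the unique solution of (1.2).

For nonsingular $W$ we write $S=W^{-1}T$, and let $v_1,\dots,v_n$ be the eigenvalues of $S$. Eigenvalues are always listed with algebraic multiplicity.

## 3. Convergence and Spectral Properties of the BM Method

The following theorem contains Theorems 3.1 and 3.2 of Ref. [4], where $W$ and $T$ are also assumed symmetric.

**Theorem 3.1.** *Let $W,T\in\mathbb R^{n\times n}$ with $W$ nonsingular, and let $\alpha>0$. Then $P_{\rm BM}$ is nonsingular, and the following hold.*

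*(i) $\rho(\Gamma)=\rho(S)^2$, so the BM iteration is convergent if and only if $\rho(S)<1$.*

*(ii) The eigenvalues of $P_{\rm BM}^{-1}\mathscr A$ are $1$, taken $n$ times, and $1+v_1^2,\dots,1+v_n^2$.*

*(iii) The minimal polynomial of $P_{\rm BM}^{-1}\mathscr A$ has degree at most $n+1$, and every Krylov subspace of this matrix has dimension at most $n+1$.*

*Proof.* Replace the unknown $y'$ by $w=y'+\frac1\alpha T(x'-x)$. The equations (2.1) become

$$Wx'=Tw+f,\qquad Ww=-Tx+g. \tag{3.1}$$

The second determines $w$, the first then determines $x'$, and these determine $y'$. Hence $P_{\rm BM}$ is nonsingular. The old $y$ does not occur, and for $f=g=0$ we get $x'=Sw=-S^2x$. Thus

$$\Gamma=\begin{pmatrix}-S^2&0\\ *&0\end{pmatrix}.$$

Its eigenvalues are $n$ zeros and the numbers $-v_j^2$, which proves (i) and (ii).

The range of $\Gamma$ is invariant under $\Gamma$ and has dimension at most $n$. By the Cayley–Hamilton theorem on this subspace, $q(\Gamma)\Gamma=0$ for some monic $q$ of degree at most $n$. So $P_{\rm BM}^{-1}\mathscr A=I-\Gamma$ is annihilated by $(1-t)q(1-t)$, and all its powers are linear combinations of those with exponents $0,\dots,n$. This proves (iii). □

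**Remark 3.1.** Equations (3.1) are a block Gauss–Seidel sweep for (1.2), with the second row solved first. The BM method outputs $y'=w-\frac1\alpha T(x'-x)$ instead of $w$, but the next step never uses this vector. This explains the observation in Ref. [4] that $\alpha$ does not affect the spectrum. In fact the whole sequence of $x$-iterates is the Gauss–Seidel sequence, whatever the value of $\alpha$.

## 4. Consequences for the VBM and PBM Methods

The variant called VBM in Ref. [4] is the BM method with $(W,T,f,g)$ replaced by $(T,-W,g,-f)$. For nonsingular $T$, Theorem 3.1 therefore applies to it with $-T^{-1}W$ in place of $S$.

The PBM method is the BM method applied after (1.1) is multiplied by $\omega-\mathrm i$, where $\omega>0$. The data become

$$W_\omega=\omega W+T,\qquad T_\omega=\omega T-W,\qquad f_\omega=\omega f+g,\qquad g_\omega=\omega g-f.$$

Let $\mathscr A_\omega$, $P_{\rm PBM}$ and $\Gamma_\omega$ be the resulting coefficient matrix, preconditioner and iteration matrix, as in [4, Method 4.1].

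Formula (4.1) below is the first assertion of [4, Theorem 4.1], and for the definite case it goes back to Ref. [2]. Criterion (4.2) replaces the second assertion, which Example 5.1 disproves.

**Theorem 4.1.** *Let $\omega>0$, and let $W$ and $W_\omega$ be nonsingular. The eigenvalues of $W_\omega^{-1}T_\omega$ are*

$$\lambda_j=\frac{\omega v_j-1}{\omega+v_j},\qquad j=1,\dots,n. \tag{4.1}$$

*Moreover, $\rho(\Gamma_\omega)=\max_j|\lambda_j|^2$, and the PBM iteration is convergent if and only if*

$$(\omega^2-1)(|v_j|^2-1)<4\omega\operatorname{Re}v_j,\qquad j=1,\dots,n. \tag{4.2}$$

*Proof.* We have $W_\omega^{-1}T_\omega=(\omega I+S)^{-1}(\omega S-I)$, so triangularising $S$ gives (4.1). Theorem 3.1 gives the spectral radius. The condition $|\lambda_j|<1$ is the $j$th inequality of (4.2), because

$$|\omega+v|^2-|\omega v-1|^2=4\omega\operatorname{Re}v-(\omega^2-1)(|v|^2-1).\qquad\square$$

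The next result is [4, Theorem 4.2]. The matrix printed there as $\mathscr A$ is to be read as $\mathscr A_\omega$, as its proof shows. That proof bounds real and imaginary parts separately, which places the eigenvalues only in the square circumscribing the disc. Taking a reciprocal gives the disc itself.

**Theorem 4.2.** *Let $W$ be nonsingular, and suppose that every $v_j$ lies in the sector $\{re^{\mathrm i\theta}:r\ge0,\ |\theta|\le\theta_0\}$, where $0\le\theta_0<\pi/2$. Let $\omega=1$ and $\delta=\cos\theta_0/(1+\cos\theta_0)$. Then $n$ eigenvalues of $P_{\rm PBM}^{-1}\mathscr A_\omega$ equal $1$, and the other $n$ lie in the closed disc with centre $1+\delta$ and radius $1-\delta$.*

*Proof.* The sector excludes $-1$, so $W_1=W(I+S)$ is nonsingular. By Theorem 3.1 and (4.1), there are $n$ unit eigenvalues, and each of the others has the form

$$1+\Big(\frac{v-1}{v+1}\Big)^2=2-\zeta,\qquad \zeta=\frac{4v}{(1+v)^2},$$

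with $v=re^{\mathrm i\theta}$ in the sector. We must show that $|\zeta-(1-\delta)|\le1-\delta$, that is, $|\zeta|^2\le2(1-\delta)\operatorname{Re}\zeta$. This is clear if $v=0$. Otherwise

$$\frac{\operatorname{Re}\zeta}{|\zeta|^2}=\operatorname{Re}\frac1\zeta=\frac{2+(r+r^{-1})\cos\theta}{4}\ge\frac{1+\cos\theta_0}{2}=\frac1{2(1-\delta)}.\qquad\square$$

Finally, we prove Theorem 4.3 and Lemma 4.2 of Ref. [4] together. The value (4.4) is due to Hezari *et al.* [2]. We describe the multiplier $\omega-\mathrm i$ by its angle, as is also done in the Euler preconditioning of Li and Ma [3].

**Theorem 4.3.** *Let $W$ be symmetric positive definite and $T$ symmetric positive semi-definite, and let $v_{\min}$ and $v_{\max}$ be the extreme eigenvalues of $S$. For $\omega>0$, the PBM iteration is convergent if and only if*

$$\omega>\frac{1-v_{\min}}{1+v_{\min}}\qquad\text{and}\qquad\omega(v_{\max}-1)<v_{\max}+1. \tag{4.3}$$

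*The second condition is automatic when $v_{\max}\le1$. If $T\ne0$, the unique minimiser of $\rho(\Gamma_\omega)$ over $\omega>0$ is*

$$\omega^*=\frac{1-v_{\min}v_{\max}+\sqrt{(1+v_{\min}^2)(1+v_{\max}^2)}}{v_{\min}+v_{\max}}, \tag{4.4}$$

*and $\rho(\Gamma_{\omega^*})=(\omega^*v_{\max}-1)^2/(\omega^*+v_{\max})^2<1$.*

*Proof.* The matrix $W_\omega$ is positive definite, and $S$ is similar to the positive semi-definite matrix $W^{-1/2}TW^{-1/2}$. Write $v_j=\tan\phi_j$ with $0\le\phi_j<\pi/2$, and $\omega=\cot\beta$ with $0<\beta<\pi/2$. Then (4.1) reads

$$\lambda_j=\tan(\phi_j-\beta).$$

This increases with $v_j$. Convergence therefore means that the value at $v_{\min}$ exceeds $-1$ and the value at $v_{\max}$ is less than $1$, which is (4.3). Also,

$$\rho(\Gamma_\omega)=\tan^2\big(\max\{\phi_{\max}-\beta,\ \beta-\phi_{\min}\}\big).$$

If $T\ne0$, then $s=\phi_{\min}+\phi_{\max}$ lies in $(0,\pi)$, and the unique minimiser is the midpoint $\beta=s/2$. There the two angles in braces are equal and less than $\pi/4$, which gives the assertion about $\rho(\Gamma_{\omega^*})$. Finally,

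$$\omega^*=\cot\frac s2=\frac{1+\cos s}{\sin s}.$$

Expanding $\cos s$ and $\sin s$, and dividing numerator and denominator by $\cos\phi_{\min}\cos\phi_{\max}$, gives (4.4). □

## 5. Examples

All values below are exact, and $\alpha>0$ is arbitrary.

**Example 5.1.** Let $r_{\min}$ and $r_{\max}$ be the extreme moduli of the $v_j$. Suppose that $W$ and $T$ are symmetric, $W$ and $W+T$ are nonsingular, and the sector condition of Theorem 4.2 holds. Under these hypotheses, [4, Theorem 4.1] asserts that PBM is convergent exactly when

$$\text{(a)}\ \ r_{\min}>1,\ \ 0<\omega<\sqrt{r_{\min}},\qquad\text{or}\qquad\text{(b)}\ \ r_{\max}<1,\ \ \omega>\sqrt{r_{\max}}.$$

The following cases with $n=1$ satisfy the hypotheses.

| $W$ | $T$ | $\omega$ | Condition satisfied | $\rho(\Gamma_\omega)$ | Convergent |
|---|---|---|---|---|---|
| $1$ | $9$ | $2$ | (a) | $(17/11)^2$ | no |
| $9$ | $1$ | $1/2$ | (b) | $(17/11)^2$ | no |
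| $1$ | $1$ | $1$ | neither | $0$ | yes |

Thus neither condition is sufficient, and convergence can occur when both fail.

**Example 5.2.** For $W=I$ and $T=\operatorname{diag}(1,\dots,n)$, the matrix $P_{\rm BM}^{-1}\mathscr A$ has the $n+1$ distinct eigenvalues $1+j^2$, $0\le j\le n$. The degree bound in Theorem 3.1(iii) is therefore attained for every $n$.

**Example 5.3.** Let $\omega=1$, $0\le\theta_0<\pi/2$, and

$$W=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T=\begin{pmatrix}\cos\theta_0&\sin\theta_0\\ \sin\theta_0&-\cos\theta_0\end{pmatrix}.$$

The eigenvalues of $S$ are $e^{\pm\mathrm i\theta_0}$, so $\zeta=2(1-\delta)$ in the proof of Theorem 4.2. The corresponding eigenvalue $2\delta$ lies on the boundary of the disc, which must therefore be taken closed.

## 6. Concluding Remarks

For nonsingular $W$, a BM step is a block Gauss–Seidel step followed by a correction that is never fed back. The convergence criterion, the spectrum and the degree bound all follow directly from this description. The PBM results then reduce to properties of the scalar map (4.1). In this way every theorem of Ref. [4] is recovered, apart from the false convergence criterion in its Theorem 4.1, which is replaced by (4.2).
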